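# Limits of Synthetic Data Augmentation for Equal Opportunity: Reachable Classifiers and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding synthetic observations to group–label cells is a common way to reduce the Equal Opportunity gap of a classifier that does not see the group. Recent theory compares a selected augmentation with the best one, but does not say how fair the best one is. We answer this question for linear classifiers and Gaussian cells with a common covariance. We first determine exactly which classifiers logistic regression returns as the allocation varies. For two groups, this gives the smallest attainable gap in closed form. We then take $k$ groups with random means in dimension $d$, with $d/k\to\delta>1$, so that an exactly fair and informative linear classifier always exists. We prove a sharp phase transition at an explicit class-signal strength $r^*$. Below $r^*$, some allocation achieves zero gap with nontrivial accuracy. Above $r^*$, every nontrivially accurate allocation leaves a constant average gap, for every convex decreasing margin loss, even with exact generators and unlimited data. When the group effects are shared by the two labels, $r^*=2\pi\delta(\delta-1)$. The same threshold decides whether Equal Opportunity is compatible with Pareto optimality among linear classifiers.

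## 1 Introduction

Equal Opportunity (EO) asks that a classifier have the same true positive rate in every sensitive group (Hardt et al., 2016). It can be imposed during training through constraints, which may assign negative costs to some errors (Agarwal et al., 2018). A simpler approach keeps the learner and changes the composition of its training data (Kamiran and Calders, 2012). When the classifier is unrestricted and may use the group, resampling the group–label cells recovers the fair Bayes-optimal classifier (Zeng et al., 2024). In general, however, equal group risks can lie off the Pareto front that nonnegative weights trace (Martinez et al., 2020).

Synthetic augmentation changes the composition by adding generated observations. Ma, Zhang and Zhang (2026) study it for two groups and a classifier that does not use the group. They give conditions under which full balancing reduces the EO gap, and note that it need not remove the gap. Their procedure ACASA therefore searches over allocations, and their Theorem 7 compares its output with the fairest allocation that meets an accuracy constraint. They propose the extension to many groups as future work. Better generators, more data or a better search all lead toward this oracle allocation, so its gap limits how far their results can be improved. We study that gap.

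Several works are close to ours. Sarao Mannelli et al. (2022) analyze reweighting for two Gaussian groups by the replica method. Shah et al. (2021) compute minimax-fair linear rules for Gaussian cells, and Fallah et al. (2025) describe the two-group frontier in regression. Admissible linear rules for two Gaussians go back to Anderson and Bahadur (1962). Our threshold concerns the separability of random points, as do those of Cover (1965) and Candès and Sur (2020). Here, however, the points are projected onto a subspace that half of them determine. The nearest geometric phenomenon is support vector proliferation, in which a nonnegative combination of $n$ random signed points gives all of them the same margin (Hsu et al., 2021). It occurs at $d=2n\log n$ (Ardeshir et al., 2021). EO equalizes the margins of one class only, and its threshold turns out to be linear in the number of groups. To our knowledge, no threshold for the existence of a fair allocation was known.

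### 1.1 Our Contributions

We characterize the classifiers that cellwise augmentation can reach, and solve the two-group problem exactly. For many groups, we prove a sharp threshold for the existence of a fair allocation. The lower bound holds simultaneously for all allocations, all convex decreasing margin losses and a class of imperfect generators, and it affects a constant fraction of the pairs of groups. We evaluate the threshold in closed form for shared group effects, and asymptotically in general. For a strong signal $r$, augmentation can equalize only $O(d/\sqrt r)$ groups, whereas constrained training can equalize any fixed fraction of $d$. Far beyond the threshold, all allocations give nearly the same distribution of group true positive rates, up to the choice of decision threshold.

Two tools are borrowed. We use Stein's identity in the manner of Brillinger (1982). We also use Gordon's (1988) comparison inequality in the form of Thrampoulidis et al. (2015), applied twice in succession to handle the dependent projection.

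### 1.2 Organization

Section 2 gives the setup. Section 3 describes the reachable classifiers, Section 4 states the phase transition, and Section 5 studies the phase in which augmentation fails. Section 6 discusses the scope of the results. Notation, standard tools and all proofs are in the Appendix.

## 2 Problem Setup

**Data and classifiers.** There are $k\ge2$ groups and $2k$ cells $c=(s,\pm)$. Cell $c$ has label sign $y_c=\pm1$, probability $p_c>0$ and feature law $P_c=N(\mu_c,\Sigma)$ on $\mathbb R^d$. The population is $P=\sum_cp_cP_c$. Our learners are affine equivariant, so we take $\Sigma=I_d$. A nonconstant linear classifier is $h_{u,t}(x)=\mathbf 1\{\langle u,x\rangle\ge t\}$ with $\|u\|=1$. Its accuracy in cell $c$ is $\Phi(\gamma_c)$, where
$$\gamma_c=y_c(\langle u,\mu_c\rangle-t).$$

**Evaluation criteria.** Let $\mathrm{TPR}_s$ be the accuracy in cell $(s,+)$. The EO gap and its averaged version are
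$$\Delta_{\rm EO}=\max_{s,s'}|\mathrm{TPR}_s-\mathrm{TPR}_{s'}|,\qquad \overline\Delta_{\rm EO}=\frac1{k^2}\sum_{s,s'}|\mathrm{TPR}_s-\mathrm{TPR}_{s'}|\le\Delta_{\rm EO}.$$
We write $\mathrm{Err}$ for the balanced error, the average of the $2k$ cell error rates. Constant classifiers have $\mathrm{Err}=1/2$.

**Cellwise synthetic augmentation.** An allocation $\lambda\in\mathbb R_+^{2k}$ gives the training distribution
$$\overline P_\lambda=\frac{P+\sum_c\lambda_cP_{{\rm syn},c}}{1+\sum_c\lambda_c}.$$
There is no bound on $\lambda$. The generators are *exact* if $P_{{\rm syn},c}=P_c$. They are *$\epsilon$-centered* if each $P_{{\rm syn},c}$ is the law of $M+N$, where $\|M-\mu_c\|\le\epsilon$ and the law of $N$ given $M$ is rotation invariant. This allows a biased mean, a wrong variance and heavy tails. Exact generators are $0$-centered.

**Learners.** A *loss* is a convex, nonincreasing, nonconstant function $\ell:\mathbb R\to[0,\infty)$, such as the logistic, hinge or exponential loss. A *trained classifier* is $\mathbf 1\{\langle\theta,x\rangle+\theta_0\ge0\}$, where $(\theta,\theta_0)$ minimizes $\mathbb E_{\overline P_\lambda}\ell\bigl(y(\langle\theta,X\rangle+\theta_0)\bigr)$ and the minimum is finite. For the logistic loss, this is the population-risk classifier $h^*_{\overline P_\lambda}$ of Ma et al. (2026).

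## 3 Which Classifiers Augmentation Can Reach

The relevant object is the difference of convex hulls familiar from support vector machines (Bennett and Bredensteiner, 2000), here formed from the cell means:
$$\mathcal D=\mathrm{conv}\{\mu_{s+}\}_s-\mathrm{conv}\{\mu_{s-}\}_s .$$
Its relative interior $\mathcal D^\circ$ is obtained by requiring all convex coefficients to be positive. Let $\mathcal C_\epsilon$ be the closed cone generated by the points within distance $2\epsilon$ of $\mathcal D$.

**Theorem 1 (Reachable classifiers).**

(a) *For $\epsilon$-centered generators, every allocation and every loss, the trained slope $\theta$ lies in $\mathcal C_\epsilon$.*

(b) *For exact generators and the logistic loss, $h_{u,t}$ is the trained classifier of some allocation if and only if $u$ is a positive multiple of a point of $\mathcal D^\circ$.*

The threshold $t$ is therefore free, while the direction $u$ is confined to a cone. This settles the two-group case of Ma et al. (2026) for Gaussian cells.

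**Corollary 1 (Two groups).** *Use exact generators and the logistic loss. Let $\nu=\mu_{A+}-\mu_{B+}\neq0$ and $x_{ss'}=\mu_{s+}-\mu_{s'-}$, and suppose that the four means are not collinear. Fix $q\in(0,1)$.*

*If the four numbers $\langle\nu,x_{ss'}\rangle$ take both signs, some allocation gives $\mathrm{TPR}_A=\mathrm{TPR}_B=q$. Otherwise, name the groups so that all four are nonnegative. Then*
$$\inf_{\lambda:\ \mathrm{TPR}_B=q}\Delta_{\rm EO}=\Phi\bigl(\Phi^{-1}(q)+\Gamma\bigr)-q,\qquad \Gamma=\min_{x_{ss'}\ne0}\frac{\langle\nu,x_{ss'}\rangle}{\|x_{ss'}\|},$$
*and no other loss gives a smaller gap.*

For example, take $\mu_{A-}=\mu_{B-}=(0,0)$, $\mu_{B+}=(1,2)$ and $\mu_{A+}=(11,2)$, so that $\Gamma=2\sqrt5$. The rule $\mathbf 1\{x_2\ge1\}$ has zero gap and accuracy $\Phi(1)\approx0.84$ in every cell. Yet any allocation with gap at most $0.01$ has a false positive rate above $1/2$, or true positive rates below $0.02$.

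## 4 When Some Allocation Achieves Equal Opportunity

### 4.1 Random Group Effects

To see whether such failures are typical, we draw the group means at random. Let $g_s,\tilde g_s$ be independent $N(0,I_d)$ vectors, and set
$$\mu_{s+}=\tau(m+g_s),\qquad \mu_{s-}=\tau(\rho g_s+\bar\rho\,\tilde g_s),\qquad \bar\rho=\sqrt{1-\rho^2},\qquad \|m\|^2=r .$$
Here $\tau>0$ is the size of the group effects, and $\rho\in[0,1]$ is their correlation across the two labels. The parameter $r>0$ is the squared class signal in units of $\tau^2$. We fix $(\tau,\rho,r)$ and let $k,d\to\infty$ with $d/k\to\delta\in(1,\infty)$. The cell probabilities are arbitrary. "With high probability" means with probability tending to one over the means.

Fairness itself is always feasible in this model.

**Proposition 1 (Fair benchmark).** *There is a linear classifier with $\Delta_{\rm EO}=0$ whose balanced error converges in probability to*
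$$\Phi\left(-\frac{\tau\sqrt{r(1-1/\delta)}}{1+\sqrt{1+\tau^2\bar\rho^2}}\right)<\frac12 .$$

### 4.2 The Phase Transition

Let $Z_1,Z_2$ be independent standard normal variables. A *profile* is a pair $(A,B)$ of nonnegative square-integrable functions of $(Z_1,Z_2)$ with $\mathbb EA=\mathbb EB=1$. It describes the limiting distribution of the rescaled convex coefficients of a point of $\mathcal D$. With $V=A-\rho B$, put
$$\omega=\mathbb E[Z_1V],\qquad \kappa=\bar\rho\,\mathbb E[Z_2B],\qquad \sigma=\sqrt{\mathrm{Var}\,V-\omega^2},\qquad Q=\mathbb E[V^2+\bar\rho^2B^2].$$
The profile is *admissible* if $\kappa\ge\sqrt{\delta-1}\,\sigma$. For admissible profiles, define
$$W=\delta\omega+\sqrt{\delta\{\kappa^2-(\delta-1)\sigma^2\}},\qquad r^*(\delta,\rho)=\sup_{\text{admissible}}\{W_+^2-\delta Q\}.$$

**Theorem 2 (Phase transition).**

(a) *Suppose $r<r^*(\delta,\rho)$. There is $c>0$ such that, with high probability, logistic regression with exact generators and some allocation has $\Delta_{\rm EO}=0$ and $\mathrm{Err}\le\frac12-c$.*

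(b) *Suppose $r>r^*(\delta,\rho)$. There is $\epsilon_0>0$, and for each $\eta>0$ there is $c>0$, such that the following holds with high probability. Simultaneously for all allocations, all losses and all $\epsilon_0$-centered generators, every trained classifier with $\mathrm{Err}\le\frac12-\eta$ has $\overline\Delta_{\rm EO}\ge c$.*

Part (b) covers full balancing, every output of ACASA and the oracle allocation, whenever they are nontrivially accurate. Because it bounds the averaged gap, the failure is not caused by a few outlying groups. The two effects of the signal are opposite: a larger $r$ makes the fair classifier of Proposition 1 more accurate, but puts exact fairness out of the reach of augmentation.

### 4.3 Location of the Threshold

**Proposition 2 (Value of the threshold).** *The threshold is finite, and*
$$r^*(\delta,1)=2\pi\delta(\delta-1).$$
*As $\delta\to\infty$,*
$$r^*(\delta,\rho)\sim\omega_\rho^2\,\delta^2\quad(0<\rho\le1),\qquad r^*(\delta,0)\sim\frac{\delta^2}{2\log\delta},$$
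*where $\omega_\rho>0$ solves $\mathbb E(\omega_\rho Z_1-1+\rho)_+=\rho$.*

For shared group effects ($\rho=1$), the transition is thus at $d/k=\frac12\bigl(1+\sqrt{1+2r/\pi}\bigr)$. For large $r$, augmentation can equalize about $\omega_\rho d/\sqrt r$ groups when $\rho>0$, and about $d/\sqrt{r\log r}$ groups when $\rho=0$. Proposition 1 needs only $\delta>1$.

## 5 What Happens Beyond the Threshold

The threshold has a meaning that does not involve augmentation.

**Corollary 2 (Leveling down).** *The following hold with high probability.*

(a) *If $r<r^*$, the fair classifier of Theorem 2(a) is Pareto optimal: no linear classifier is at least as accurate in every cell and more accurate in one.*

(b) *If $r>r^*$, every nonconstant linear classifier with $\Delta_{\rm EO}=0$ is strictly less accurate, in each of the $2k$ cells, than some other linear classifier.*

Above $r^*$, therefore, no method that returns a Pareto-optimal nonconstant linear classifier achieves exact EO. Far above $r^*$, the remaining disparity can be identified.

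**Theorem 3 (All allocations act alike).** *For each $\eta>0$ there is $K$, depending only on $\eta$, such that the following holds with high probability when $r\ge K\delta^2$. For every nonconstant classifier trained with exact generators, there is $t_0\in\mathbb R$ with*
$$\sup_{z\in\mathbb R}\left|\frac1k\#\{s:\mathrm{TPR}_s\le\Phi(t_0+\tau z)\}-\Phi(z)\right|\le\eta .$$

This includes $\lambda=0$. Up to an error $\eta$, augmentation then changes the distribution of true positive rates across groups only through $t_0$, as moving the decision threshold would. For instance, let $\tau=1$ and hold the median true positive rate at $1/2$. The rates are then nearly uniform on $[0,1]$, and $\overline\Delta_{\rm EO}$ is nearly $1/3$, whatever the allocation.

## 6 Discussion

For Gaussian cells and linear learners, the limit of cellwise augmentation is set by the geometry of the cell means. It persists with unlimited data, exact generators and an exhaustive search. Passing it requires a different intervention, such as signed costs, a richer learner, group-specific thresholds, or generators that deliberately depart from the cells.

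Our results are at the population level and assume a common covariance. The $\epsilon$-centered condition differs from the total variation condition of Ma et al. (2026), and we do not cover all generators with small total variation error. We do not treat the boundary $r=r^*$, optimize the constants in Theorem 2, or bound the size of the fair allocation. The threshold for non-Gaussian cells remains open.

## Appendix A: Technical Notation and Tools

### A.1 Notation

Unless stated otherwise, constants $c,C>0$ may depend on $(\delta,\rho,r,\tau)$ but not on $k$. We take $k$ large, so that $d>k$.

Let $G=[g_1,\dots,g_k,-\tilde g_1,\dots,-\tilde g_k]$. For $a,b\in\mathbb R_+^k$ with a common average $\bar a$, put
$$\xi=\xi(a,b)=k^{-1}(a-\rho b,\ \bar\rho b)\in\mathbb R^{2k},\qquad x(a,b)=\bar a\,m+G\xi .$$
Then $\mathcal D=\tau\{x(a,b):\bar a=1\}$.

For $J\subseteq[k]$, let $E_J\subset\mathbb R^{2k}$ consist of the vectors supported on $J$ with coordinate sum zero. Write $\xi=\xi'+\xi''$ with $\xi'\in E_J$ and $\xi''\perp E_J$. The restrictions $G'$ and $G''$ of $G$ to $E_J$ and $E_J^\perp$ are independent standard Gaussian maps.

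Let $\Pi_J$ be the orthogonal projection onto the range of $G'$, which is the span of the differences $\mu_{s+}-\mu_{s'+}$ with $s,s'\in J$. It is a uniformly random projection of rank $|J|-1$. With $\Pi=\Pi_{[k]}$, the classifier $h_{u,t}$ has zero gap exactly when $\Pi u=0$.

The auxiliary vectors $f',f''\sim N(0,I_d)$ and $\zeta=\zeta'+\zeta''\sim N(0,I_{2k})$ are independent of each other and of $G$. We will use the identity
$$(T-\omega)^2-\Bigl(1-\frac1\delta\Bigr)(T^2-\delta v^2)=\frac{(T-\delta\omega)^2}{\delta}+(\delta-1)(v^2-\omega^2).\tag{1}$$

### A.2 Standard Tools

**Lemma 1 (Gaussian min–max theorem).** *Let $H:E\to F$ be a standard Gaussian map between Euclidean spaces, and let $f\in F$ and $\zeta\in E$ be independent standard Gaussian vectors. Let $\xi,z,\psi$ be continuous maps from a compact set $\mathcal K\subset\mathbb R^n$ to $E$, $F$ and $\mathbb R$, respectively. With $y$ ranging over the unit sphere of $F$,*
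$$\Pr\Bigl(\min_{\mathcal K}\{\|z+H\xi\|-\psi\}<0\Bigr)\le2\Pr\Bigl(\min_{\mathcal K}\bigl\{\bigl\|z+\|\xi\|f\bigr\|-\langle\zeta,\xi\rangle-\psi\bigr\}\le0\Bigr),\tag{2}$$
$$\Pr\Bigl(\min_y\max_{\mathcal K}\{\langle y,z+H\xi\rangle+\psi\}<0\Bigr)\le2\Pr\Bigl(\min_y\max_{\mathcal K}\{\langle y,z+\|\xi\|f\rangle+\langle\zeta,\xi\rangle+\psi\}\le0\Bigr).\tag{3}$$

These are the two orders of play in Gordon's (1988) theorem, as stated by Thrampoulidis et al. (2015). No convexity is needed. If the map $\xi$ is not injective, append $\varepsilon$ times the index to it and let $\varepsilon\to0$.

We also use the following standard facts (see Vershynin, 2018).

- **(F1)** With probability $1-Ce^{-ck}$, $\|G\|\le4\sqrt d$ and the least singular value of $[g_1,\dots,g_k]$ is at least $(\sqrt d-\sqrt k)/2$. In particular, $k^{-1}\sum_c\langle u,\mu_c\rangle^2\le C$ for all unit vectors $u$.
- **(F2)** Let $\Pi$ be a uniformly random projection of rank $j$ in $\mathbb R^d$, and fix a plane. With probability $1-Ce^{-c\eta^2d}$, we have $\bigl|\|\Pi z\|^2-j/d\bigr|\le\eta$ for all unit vectors $z$ in the plane. The constants are absolute.
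- **(F3)** For fixed $\eta$ and large $k$, the empirical law of $k$ independent $N(0,I_2)$ vectors is within Wasserstein-2 distance $\eta$ of $N(0,I_2)$ with probability $1-e^{-c\eta^2k}$. Indeed, the distance is $k^{-1/2}$-Lipschitz in the sample and its mean tends to zero.
- **(F4)** For $N$ independent, identically distributed points and a class of VC dimension $D$, empirical and true probabilities differ uniformly by at most $C\sqrt{D/N}+\eta$, with probability $1-e^{-2N\eta^2}$. The constant is absolute.

## Appendix B: Proofs

### B.1 Proofs of Theorems, Corollaries and Propositions

**Proof of Theorem 1.**

*Step 1: part (a).* Suppose $\theta\notin\mathcal C_\epsilon$. Let $\theta'$ be its projection onto this closed convex cone, and put $w=\theta'-\theta$. Then $\|\theta'\|<\|\theta\|$ and $\langle w,\cdot\rangle\ge0$ on $\mathcal C_\epsilon$. Hence there is $t$ such that $y_c(\langle w,M\rangle-t)\ge0$ for every cell $c$ and every $M$ with $\|M-\mu_c\|\le\epsilon$.

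Given its center $M$, a real or synthetic observation has margin distributed as $y_c(\langle\theta,M\rangle+\theta_0)+\|\theta\|N_1$, with $N_1$ symmetric. Replacing $(\theta,\theta_0)$ by $(\theta',\theta_0-t)$ does not decrease the first term, and it decreases the scale $\|\theta\|$.

Neither change increases the expected loss, because $\ell$ is nonincreasing and $\ell(x+\beta N_1)+\ell(x-\beta N_1)$ is convex and even in $\beta$. On the real data $N_1$ is Gaussian. Since $\ell$ is not affine, Jensen's inequality makes the decrease strict there. This contradicts minimality.

*Step 2: the stationarity equations.* With exact generators, the cell weights $w_c\propto p_c+\lambda_c$ range over all positive vectors, up to scale. The logistic risk is strictly convex, so a stationary point is the unique minimizer. Let $L_c=-\mathbb E_c\ell'>0$ and $H_c=\mathbb E_c\ell''>0$, both evaluated at the margin. By Stein's identity, stationarity reads
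$$\theta\sum_cw_cH_c=\sum_cw_cL_c\,y_c\mu_c,\qquad \sum_cw_cL_c\,y_c=0.\tag{4}$$
Thus $\theta$ is a positive multiple of a point of $\mathcal D^\circ$.

*Step 3: every such classifier is reached.* Let $u=\sum_c\alpha_cy_c\mu_c$ be a unit vector with $\alpha_c>0$ and $\sum_c\alpha_cy_c=0$. Fix any $t$, and note that $\sum_c\alpha_c\gamma_c=1$.

Take $(\theta,\theta_0)=\beta(u,-t)$ with $\beta>0$, so that the margin in cell $c$ has the law of $\beta(\gamma_c+Z_1)$. Choose $w_c=\alpha_c/L_c(\beta)$. Then (4) reduces to
$$F(\beta):=\sum_c\alpha_c\frac{\beta H_c(\beta)}{L_c(\beta)}=1 .$$
The function $F$ is continuous and $F(0+)=0$. As $\beta\to\infty$, we have $L_c\to\Phi(-\gamma_c)$ and $\beta H_c\to\phi(\gamma_c)$, since $\ell''$ is a probability density. Mills' inequality $\phi(\gamma)>\gamma\Phi(-\gamma)$ gives $F(\infty)>\sum_c\alpha_c\gamma_c=1$. So a solution $\beta$ exists. ∎

**Proof of Corollary 1.** We have $\mathcal D=\mathrm{conv}\{x_{ss'}\}$ and $\Phi^{-1}(\mathrm{TPR}_A)-\Phi^{-1}(\mathrm{TPR}_B)=\langle\nu,u\rangle$.

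If both signs occur, $\nu^\perp$ meets $\mathcal D^\circ$. The intersection contains a nonzero point, since otherwise $\mathcal D$ would lie on a line through the origin and the means would be collinear. Theorem 1(b) gives the first claim.

Otherwise, every $u=\sum\alpha_{ss'}x_{ss'}$ with $\alpha\ge0$ satisfies
$$\langle\nu,u\rangle\ge\Gamma\sum\alpha_{ss'}\|x_{ss'}\|\ge\Gamma\|u\|.$$
Theorem 1(a) gives the lower bound for every loss. Theorem 1(b), applied to points of $\mathcal D^\circ$ tending to the minimizing $x_{ss'}$, shows that it is sharp. ∎

**Proof of Proposition 1.** Take $u=\Pi^\perp m/\|\Pi^\perp m\|$, which has zero gap. It is independent of $\bar g=k^{-1}\sum_sg_s$ and of the $\tilde g_s$. For every $s$, $\langle u,g_s\rangle=\langle u,\bar g\rangle\to0$.

By (F2), the positive scores $\langle u,X\rangle$ are asymptotically $N(M,1)$ with $M=\tau\sqrt{r(1-1/\delta)}$. By the law of large numbers, the negative scores pooled over groups are asymptotically $N(0,S^2)$ with $S^2=1+\tau^2\bar\rho^2$. Take $t=MS/(1+S)$. ∎

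**Proof of Theorem 2.** We need two geometric lemmas, proved in Appendix B.2.

**Lemma 2 (Intersection).** *Suppose $r<r^*$, and take $J=[k]$. With high probability there are $a,b$ with positive entries and average one such that $\Pi x(a,b)=0$ and $\|\xi''\|\le C/\sqrt k$. They can be chosen as measurable functions of $(G',\Pi G'')$.*

**Lemma 3 (Separation).** *Suppose $r>r^*$. There is $c_1\in(0,1)$ such that, with high probability,*
$$\|\Pi_Jx\|\ge c_1\max\{1,\|x\|\}\qquad\text{for all }x\in\mathcal D\text{ and all }J\text{ with }|J|\ge(1-c_1)k .$$

*Step 1: a fair direction that carries signal.* Suppose $r<r^*$, and take $x=x(a,b)$ from Lemma 2. Then $x=\Pi^\perp(m+G''\xi'')$, so $\|x\|\le C$ by (F1).

Let $x^0=x(\mathbf 1,\mathbf 1)=m+G''\xi^0$, where $\xi^0=\xi(\mathbf 1,\mathbf 1)\perp E_{[k]}$. Given $(G',\Pi G'')$, the map $\Pi^\perp G''$ is standard Gaussian. Hence $\langle x,x^0\rangle$ has conditional variance $O(1/k)$ and conditional mean
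$$\|\Pi^\perp m\|^2+(d-k+1)\langle\xi'',\xi^0\rangle,\qquad \langle\xi'',\xi^0\rangle=\frac{(1-\rho)^2+\bar\rho^2}{k}\ge0 .$$
By (F2), $\langle x,x^0\rangle\ge r(1-1/\delta)/2$ with high probability. In particular $x\neq0$. By Theorem 1(b), $u=x/\|x\|$ is reachable with every threshold, and it has zero gap.

*Step 2: an accurate threshold.* Let $S_\pm$ be the score $\langle u,X\rangle$ under the uniform mixtures of the positive and of the negative cells. By (F1), both have second moment at most $C$. Moreover,
$$\int\{\Pr(S_+\ge t)-\Pr(S_-\ge t)\}\,dt=\mathbb ES_+-\mathbb ES_-=\tau\langle u,x^0\rangle\ge c .$$
By Chebyshev's inequality, the range $|t|>M$ contributes at most $2C/M$ to the integral. With $M=4C/c$, the integrand is at least $c/(4M)$ at some $t$. It equals $1-2\,\mathrm{Err}(h_{u,t})$, which proves (a).

*Step 3: the positive means stay spread out.* Suppose $r>r^*$, and put $\epsilon_0=c_1/4$. By Lemma 3, every point $x$ within distance $2\epsilon_0$ of $\mathcal D$ satisfies $\|\Pi_Jx\|\ge c_1\|x\|/4$. By Theorem 1(a), every nonconstant trained classifier $h_{u,t}$ therefore has $\|\Pi_Ju\|\ge c_1/4$ for all $|J|\ge(1-c_1)k$.

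Write $\Pi_Ju=\sum_{s\in J}y_sg_s$ with $\sum_sy_s=0$. By (F1), $\|y\|_1\le\sqrt k\|y\|\le C\|\Pi_Ju\|$. With $q_s=\langle u,\mu_{s+}\rangle$,
$$\tau\|\Pi_Ju\|^2=\sum_{s\in J}y_sq_s\le\|y\|_1\max_{s,s'\in J}|q_s-q_{s'}| .$$
So the $q_s$ have range at least some $c_2>0$ on every such $J$. Consequently, for each $s$, more than $c_1k$ groups $s'$ satisfy $|q_s-q_{s'}|>c_2/3$.

*Step 4: from means to rates.* By (F1), the score has second moment at most $C$ under the balanced mixture of all cells. If $|t|$ is large, the classifier is nearly constant, and Chebyshev's inequality gives $\mathrm{Err}\ge\frac12-C/t^2$. Hence $\mathrm{Err}\le\frac12-\eta$ forces $|t|\le\sqrt{C/\eta}$.

Also by (F1), at least half of the groups have $|q_s|\le C$. For such $s$ and each $s'$ from Step 3,
$$|\Phi(q_s-t)-\Phi(q_{s'}-t)|\ge c_3(\eta)>0 .$$
Thus $\overline\Delta_{\rm EO}\ge c_1c_3/2$, which proves (b). ∎

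**Proof of Proposition 2.** Note that $\sigma=\|V-(1-\rho+\omega Z_1)\|_2$ is the distance from $V$ to the affine functions of $Z_1$.

*Step 1: $\rho=1$.* Admissibility means $V=\omega Z_1$. Since $\mathbb E|V|\le2$, we have $|\omega|\le\sqrt{2\pi}$. The objective is $\delta^2\omega_+^2-\delta\omega^2$. It is maximized at $\omega=\sqrt{2\pi}$, which is attained by $A=V_+$ and $B=V_-$.

*Step 2: bounds for $\rho<1$.* In the rest of this proof, constants depend only on $\rho$. For $F\ge0$ with mean one and $M\ge1$,
$$|\mathbb E[Z_iF]|\le M+\|(|Z_i|-M)_+\|_2\|F\|_2\le M+Ce^{-M^2/4}\|F\|_2 .$$
Since $Q\ge(1-\rho)\,\mathbb E[A^2+B^2]$, a suitable choice of $M$ gives $|\omega|+|\kappa|\le C\sqrt{\log(e+Q)}$. As $W\le\delta\omega+\sqrt\delta\,\kappa$, the objective is at most $C\delta^2\log(e+Q)-\delta Q$. So $r^*<\infty$.

For $\delta\ge2$, a profile with a positive objective has $Q\le C\delta^2$. It therefore satisfies
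$$\kappa\le C\sqrt{\log\delta},\qquad \sigma^2\le C\frac{\log\delta}{\delta},\qquad W\le\delta\omega+C\sqrt{\delta\log\delta}.\tag{5}$$

*Step 3: $0<\rho<1$.* Since $V_-\le\rho B$, we have $\mathbb E(1-\rho+\omega Z_1)_-\le\rho+\sigma$. The left side is continuous and strictly increasing in $|\omega|$. By (5), $|\omega|\le\omega_\rho+o(1)$, so $r^*\le(\omega_\rho^2+o(1))\delta^2$.

Conversely, take $V=1-\rho+\omega_\rho Z_1$, $A=V_+$ and $B=V_-/\rho$. This profile has $\sigma=\kappa=0$ and $W=\delta\omega_\rho$, and its $Q$ does not depend on $\delta$.

*Step 4: $\rho=0$.* Now $V\ge0$, so
$$\omega^2\,\Phi(-1-1/|\omega|)\le\mathbb E(1+\omega Z_1)_-^2\le\sigma^2 .$$
By (5), $\omega^2\le(1+o(1))/(2\log\delta)$, which gives the upper bound.

Conversely, let $\varepsilon=(2\log\delta)^{-1/2}$, $A\propto(1+\varepsilon Z_1)_+$ and $B=2\cdot\mathbf 1\{Z_2>0\}$. Then $\kappa=\sqrt{2/\pi}$ and $\sigma^2\le\mathbb E(1+\varepsilon Z_1)_-^2\le\varepsilon^2/\delta$. So the profile is admissible for large $\delta$. It has $\omega\sim\varepsilon$ and $Q=O(1)$, which gives the lower bound. ∎

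**Proof of Corollary 2.** For (a), write the fair direction as in Step 3 of the proof of Theorem 1. The margins $\gamma'_c$ of any $h_{u',t'}$ satisfy
$$\sum_c\alpha_c\gamma'_c=\langle u,u'\rangle\le1=\sum_c\alpha_c\gamma_c .$$
All $\alpha_c$ are positive, so $\gamma'$ cannot dominate $\gamma$. A constant classifier has accuracy zero in some cell.

For (b), let $w$ be the point of least norm in $\Pi\mathcal D$. It is nonzero by Lemma 3, and $\langle w,x\rangle\ge\|w\|^2$ on $\mathcal D$. So some $t_w$ makes every $e_c=y_c(\langle w,\mu_c\rangle-t_w)$ positive. A fair direction $u$ is orthogonal to $w$. Hence the classifier with slope $u+\varepsilon w$ and threshold $t+\varepsilon t_w$ has margins
$$\frac{\gamma_c+\varepsilon e_c}{\sqrt{1+\varepsilon^2\|w\|^2}} .$$
For small $\varepsilon>0$, these exceed $\gamma_c$ in every cell. ∎

**Proof of Theorem 3.** Constants in this proof are absolute. We have $\mathrm{TPR}_s=\Phi(t_0+\tau\langle u,g_s\rangle)$ with $t_0=\tau\langle u,m\rangle-t$. So we must control the empirical law of the $\langle u,g_s\rangle$.

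*Step 1: directions that involve few groups.* Let $n=\lfloor\alpha k\rfloor$, where $\alpha\le\eta/4$ is small. For $I\subset[k]$ of size $n$, let $L_I=\mathrm{span}\{g_s,\tilde g_s:s\in I\}$. Consider two properties:

1. $\mathrm{dist}(m,L_I)\ge\sqrt r/2$.
2. For every unit vector $u_1\in L_I+\mathbb Rm$, the empirical distribution function of $(\langle u_1,g_s\rangle)_{s\notin I}$ is uniformly within $\eta/4$ of $\Phi$.

The $g_s$ with $s\notin I$ are independent of $L_I$, and halfspaces in $L_I+\mathbb Rm$ have VC dimension at most $2n+2$. By (F2) and (F4), each property fails with probability at most $Ce^{-c\eta^2k}$ when $\alpha$ is small. There are at most $e^{\alpha\log(e/\alpha)k}$ sets $I$. So for some $\alpha=\alpha(\eta)$, both properties hold for all $I$ with high probability.

*Step 2: every reachable direction is close to one of these.* By Theorem 1(a), $u=x/\|x\|$ for some $x=x(a,b)$ with $\bar a=1$. Let $I$ index the $n$ largest values of $a_s+b_s$. Split $x=x_1+x_2$, where $x_2$ collects the terms of $G\xi$ from groups outside $I$.

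Outside $I$ we have $(a_s+b_s)/k\le2/n$, so those coordinates of $\xi$ have squared norm at most $4/n$. By (F1), $\|x_2\|\le8\sqrt{d/n}$. By property 1, $\|x_1\|\ge\sqrt r/2$. Hence $u_1=x_1/\|x_1\|$ satisfies $\|u-u_1\|\le32\sqrt{d/(nr)}$, and
$$\frac1k\sum_s\langle u-u_1,g_s\rangle^2\le\frac{C\delta^2}{\alpha r}\le\frac{C}{\alpha K}.$$
For large $K$, at most $\eta k/4$ groups have $|\langle u-u_1,g_s\rangle|>\eta/4$. The claim follows from property 2, the bound $n\le\eta k/4$, and the fact that $\Phi$ is 1-Lipschitz. ∎

### B.2 Proofs of Technical Lemmas

**Proof of Lemma 2.** Limits of random variables are in probability.

*Step 1: the case $\rho=1$.* Here $\xi''=0$, and $\Pi x=0$ means $\xi'=-(G'^\top G')^{-1}G'^\top m$. This vector has a uniformly random direction in $E_{[k]}$, so $\|\xi'\|_1/(\sqrt k\|\xi'\|)\to\sqrt{2/\pi}$.

Its law is unchanged if $m$ is replaced by $\sqrt r f'/\|f'\|$. Also, $\|(G'^\top G')^{-1}G'^\top f'\|^2$ has the law of a ratio of independent $\chi^2_{k-1}$ and $\chi^2_{d-k+2}$ variables. Therefore
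$$k\|\xi'\|^2\to\frac r{\delta(\delta-1)},\qquad \|\xi'\|_1\to\sqrt{\frac{2r}{\pi\delta(\delta-1)}}<2,$$
where the last inequality is $r<r^*(\delta,1)$. Take $a_s=k(\xi'_s)_++e_0$ and $b_s=k(\xi'_s)_-+e_0$, with $e_0=1-\|\xi'\|_1/2>0$.

From now on, $\rho<1$.

*Step 2: choice of a profile.* Some admissible profile has $T:=\sqrt{r+\delta Q}<W$. Mix it, with a small weight, with the profile
$$\Bigl(1+\tfrac\rho2\,\mathrm{sgn}Z_2,\ \ 1+\tfrac12\,\mathrm{sgn}Z_2\Bigr),$$
which has constant $V$ and positive $\kappa$. This keeps $T<W$, makes $\kappa>\sqrt{\delta-1}\,\sigma$, and bounds $A$ and $B$ below by a positive constant.

Next consider $(1-\alpha)(1,1)+\alpha(A,B)$ for $\alpha\in(0,1]$. This multiplies $\omega,\kappa,\sigma$ and $W$ by $\alpha$. The ratio $T_\alpha/\alpha$ is continuous, is below $W$ at $\alpha=1$, and tends to infinity as $\alpha\to0$. So for some $\alpha$ it lies in the nonempty interval $(2\delta\omega-W,\,W)$.

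Rename the resulting profile $(A,B)$. It satisfies $A,B\ge2e_0$ for some $e_0>0$, $\kappa>0$, and $(T-\delta\omega)^2/\delta+(\delta-1)\sigma^2<\kappa^2$. Put $v^2=\mathrm{Var}\,V$ and $\beta^2=Q-v^2$. By (1),
$$(T-\omega)^2-(1-1/\delta)(r+\delta\beta^2)<\kappa^2 .\tag{6}$$
Also $|\omega|\le v<T$.

*Step 3: first comparison.* For small $\eta>0$, let $\mathcal K$ be the set of $(a,b)$ with average one, entries at least $e_0$, and $\bigl|\sqrt k\|\xi''\|-\beta\bigr|\le\eta$. Define
$$\Xi=\min_y\max_{\mathcal K}\langle y,m+G\xi\rangle,$$
where $y$ ranges over unit vectors in the range of $\Pi$.

If $\Xi\ge0$, no hyperplane strictly separates the origin from $\Pi x(\mathcal K)$. Then some $(a,b)\in\mathrm{conv}\,\mathcal K$ has $\Pi x(a,b)=0$. The set of such pairs is compact, convex and determined by $(G',\Pi G'')$, and its point of least norm has the required properties. It thus suffices to show that $\Pr(\Xi<0)\to0$.

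Condition on $G'$ and apply (3) to $\Pi G''$. This gives $\Pr(\Xi<0)\le2\Pr(\Xi'\le0)$, where
$$\Xi'=\min_y\max_{\mathcal K}\bigl\{\langle y,m+G'\xi'+\|\xi''\|f''\rangle+\langle\zeta'',\xi''\rangle\bigr\}.$$
Let $z=m+\beta f''/\sqrt k$ and $\mathcal K'=\{(a,b)\in\mathcal K:\langle\zeta'',\xi''\rangle\ge\kappa-\eta\}$. Let $R$ be the distance from the origin to the convex hull of $\{z+G'\xi':(a,b)\in\mathcal K'\}$, with $R=\infty$ if $\mathcal K'$ is empty.

The nearest point $w$ of this hull has $\Pi^\perp w=\Pi^\perp z$. For each $y$, the maximum of $\langle y,z+G'\xi'\rangle$ over $\mathcal K'$ is at least $\langle y,w\rangle\ge-\|\Pi w\|$. Therefore
$$\Xi'\ge\kappa-\eta-\frac{\eta\|f''\|}{\sqrt k}-\sqrt{R^2-\|\Pi^\perp z\|^2}.\tag{7}$$

*Step 4: second comparison.* Put $R_0=T-\omega+\eta>0$. We have $R>R_0$ exactly when $\min_y\max_{\mathcal K'}\langle y,z+G'\xi'\rangle+R_0<0$, where $y$ now ranges over the unit sphere of $\mathbb R^d$.

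Condition on $(f'',\zeta'')$, which determine $z$ and $\mathcal K'$, and apply (3) to $G'$. With the convention $\max\emptyset=-\infty$,
$$\Pr(R>R_0)\le2\Pr\Bigl(\min_y\max_{\mathcal K'}\bigl\{\langle y,z+\|\xi'\|f'\rangle+\langle\zeta',\xi'\rangle\bigr\}+R_0\le0\Bigr).\tag{8}$$
To bound the right side, take $a_s\propto A(\zeta_s,\zeta_{k+s})$ and $b_s\propto B(\zeta_s,\zeta_{k+s})$, normalized to have average one. By the law of large numbers,
$$\langle\zeta',\xi'\rangle\to\omega,\qquad \langle\zeta'',\xi''\rangle\to\kappa,\qquad k\|\xi'\|^2\to v^2,\qquad k\|\xi''\|^2\to\beta^2 .$$
So this pair lies in $\mathcal K'$ with high probability, and $\bigl\|z+\|\xi'\|f'\bigr\|\to T$. The min–max in (8) is then at least $-T+\omega-o_P(1)$. Hence $R\le R_0$ with high probability.

Finally, $\|\Pi^\perp z\|^2\to(1-1/\delta)(r+\delta\beta^2)$ by (F2). By (6), the right side of (7) is positive with high probability once $\eta$ is small. ∎

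**Proof of Lemma 3.**

*Step 1: normalization.* Let $\mathcal K$ be the compact set of $(a,b)\in\mathbb R_+^{2k}$ with a common average $\bar a$ such that
$$r\bar a^2+d\|\xi\|^2=1,\qquad \|a\|^2+\|b\|^2\le C_0k .\tag{9}$$
For a suitable $C_0$, every point of $\mathcal D$ equals $\tau Tx(a,b)$ for some $(a,b)\in\mathcal K$ and $T\ge\sqrt r$. To see this, rescale the coefficients to satisfy the first condition in (9).

- If $\rho<1$, the second condition follows from $d\|\xi\|^2\ge(1-\rho)(\|a\|^2+\|b\|^2)/k$.
- If $\rho=1$, replace $a$ and $b$ by $(a-b)_+$ and $(a-b)_-$, each plus the constant that restores the average. This preserves $x(a,b)$ and $\xi$, and gives $\|a\|^2+\|b\|^2\le(2+4/r)k$.

By (F1), $\|x(a,b)\|\le5$ on $\mathcal K$ with high probability. It therefore suffices to find $\eta,c>0$ such that, for large $k$ and every fixed $J$ with $|J|\ge(1-\eta)k$,
$$\Pr(\mathcal B_J)\le Ce^{-ck},\qquad \mathcal B_J=\Bigl\{\min_{\mathcal K}\|\Pi_Jx(a,b)\|<\eta\Bigr\}.\tag{10}$$
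Indeed, for small enough $c_1$ there are at most $e^{ck/2}$ sets with $|J|\ge(1-c_1)k$, and a union bound applies.

*Step 2: two comparisons.* Fix $J$, and write $j=|J|-1$ and $z=\bar am+\|\xi''\|f''$. Condition on $G'$ and apply (2) to $\Pi_JG''$. Then $\Pr(\mathcal B_J)$ is at most twice the probability that some $(a,b)\in\mathcal K$ satisfies
$$\|\Pi_J(z+G'\xi')\|\le\eta+\langle\zeta'',\xi''\rangle .\tag{11}$$
Note that $\Pi_J^\perp(z+G'\xi')=\Pi_J^\perp z$. By (F2), outside an event of probability $Ce^{-c\eta^2k}$, we have $\|\Pi_J^\perp z\|^2\le(1-j/d+\eta)\|z\|^2$ on all of $\mathrm{span}(m,f'')$. Then (11) implies that $\eta+\langle\zeta'',\xi''\rangle\ge0$ and
$$\|z+G'\xi'\|<\psi:=\sqrt{(\eta+\langle\zeta'',\xi''\rangle)^2+(1-j/d+\eta)\|z\|^2+\eta}\,.$$
The sign constraint, $z$ and $\psi$ do not involve $G'$. Condition on $(f'',\zeta'')$ and apply (2) to $G'$. This gives
$$\Pr(\mathcal B_J)\le Ce^{-c\eta^2k}+4\Pr(\mathcal B'),$$
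where $\mathcal B'$ is the event that some $(a,b)\in\mathcal K$ satisfies
$$\eta+\langle\zeta'',\xi''\rangle\ge0,\qquad \bigl\|z+\|\xi'\|f'\bigr\|-\langle\zeta',\xi'\rangle\le\psi .\tag{12}$$

Let $\mathcal G$ be the event on which both of the following hold:

- The Gram matrix of $m/\sqrt r$, $f'/\sqrt d$ and $f''/\sqrt d$ is within $\eta$ of the identity in operator norm.
- The empirical law of $(\zeta_s,\zeta_{k+s})_{s\le k}$ is within Wasserstein-2 distance $\eta$ of $N(0,I_2)$.

By Gaussian concentration and (F3), $\mathcal G$ fails with probability at most $Ce^{-c\eta^2k}$. So (10) follows if, for some $\eta>0$, the event $\mathcal B'\cap\mathcal G$ is empty for all large $k$ and all $|J|\ge(1-\eta)k$.

*Step 3: passing to a limit.* Suppose that no such $\eta$ exists. Then along a sequence with $\eta\to0$ and $k\to\infty$, there are sets $J$ with $|J|\ge(1-\eta)k$, deterministic values of $(f',f'',\zeta)$ in $\mathcal G$, and pairs $(a,b)\in\mathcal K$ satisfying (12).

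Couple a uniform index $S\in[k]$ with $Z=(Z_1,Z_2)$ so that $\mathbb E\|(\zeta_S,\zeta_{k+S})-Z\|^2\le\eta^2$. By (9), the functions $\mathbb E[a_S\mid Z]$ and $\mathbb E[b_S\mid Z]$ are bounded in $L^2$. Along a subsequence, they converge weakly to $A,B\ge0$ with common mean $\bar A=\lim\bar a$, and $k\|\xi'\|^2$ converges to some $v^2\le1/\delta$. Define $V,\omega,\kappa,\sigma,Q$ from $(A,B)$ by the formulas of Section 4.2.

The variables $k\xi'_S$ and $a_S-\rho b_S-(1-\rho)\bar a$ are bounded in $L^2$. They differ by $O(\sqrt\eta)$ in $L^1$, because $\Pr(S\notin J)\le\eta$. Hence $\mathbb E[k\xi'_S\mid Z]$ converges weakly to $V-\mathbb EV$. Using the coupling,
$$\langle\zeta',\xi'\rangle=\mathbb E[\zeta_S\,k\xi'_S]\to\omega,\qquad \langle\zeta,\xi\rangle\to\omega+\kappa,\qquad\text{so}\qquad\langle\zeta'',\xi''\rangle\to\kappa .$$
Jensen's inequality and weak lower semicontinuity of the norm give
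$$v^2\ge\omega^2+\sigma^2,\qquad r\bar A^2+\delta Q\le1 .\tag{13}$$
By (9) and the Gram condition, $\bigl\|z+\|\xi'\|f'\bigr\|\to1$ and $\|z\|^2\to1-\delta v^2$. So (12) becomes
$$\kappa\ge0,\qquad 1-\omega\le\sqrt{\kappa^2+(1-1/\delta)(1-\delta v^2)} .$$

*Step 4: the contradiction.* Since $|\omega|\le v<1$, we may square the last inequality. By (1) with $T=1$ and by (13),
$$\frac{(1-\delta\omega)^2}{\delta}+(\delta-1)\sigma^2\le\kappa^2 .$$
Thus $\kappa\ge\sqrt{\delta-1}\,\sigma$ and $W\ge1$. If $\bar A=0$, then $A=B=0$ and $W=0$, which is impossible.

So $(A,B)/\bar A$ is an admissible profile. By homogeneity and (13), its objective is
$$\frac{W^2-\delta Q}{\bar A^2}\ge\frac{1-\delta Q}{\bar A^2}\ge r .$$
This gives $r^*\ge r$, contrary to the assumption. ∎
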